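# The Exact β-Mixing Rate of Gaussian Switched ARX Systems with Hidden Markov Switching

Claude

*Autonomous unpublished manuscript*

**Abstract—** Generalization bounds for switched system identification depend on the β-mixing coefficient of the data, whose characterization was left open by Massucci, Lauer and Gilson. This paper determines its exact geometric rate, $\limsup_k\beta(k)^{1/k}$. The result covers every almost surely stable switched linear autoregression with centered nondegenerate Gaussian noise and pairwise distinct modes chosen by a hidden, irreducible and aperiodic Markov chain. The mode matrices may be singular, unstable or reducible. The rate is the largest of three numbers. Two are eigenvalue moduli, and the third is the decay rate of the mean squared *running minimum* of the norm of the state transition matrix. A min–max formula for this third number is derived. It shows that two systems whose transition matrices have the same distribution of norms at every horizon can have rate $1/2$ and a rate arbitrarily close to $1$.

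## I. INTRODUCTION

A switched system moves between several linear behaviors, called modes, according to a signal that is usually not measured. Massucci, Lauer and Gilson [1], [2] proposed to select the number of modes by minimizing a bound on the prediction error. Because the data come from one trajectory, their bounds use the blocking technique of [4], [5]. With $2\mu$ blocks of length $a$, they hold at confidence $1-\delta$ under the condition
$$4(\mu-1)\beta(a)<\delta, \tag{1}$$
where $\beta$ is the mixing coefficient of the data. Characterizing this coefficient for switched systems is stated as an open issue in [1]. It is still left unevaluated in the switched example of the recent work [3].

Sufficient conditions for geometric mixing are known for linear models [6], random coefficient models [7] and Markov-switching models [8], [9]. Quantitative upper bounds follow from coupling [10], from results on random environments [11], and from quasi-compactness [12], [13]. To our knowledge, these works do not give the exact rate of a general switched system. Three difficulties arise. Unstable modes create heavy tails. Cascades, colored inputs and common poles make the mode matrices reducible. Finally, hidden modes mean that the data need not form a Markov chain.

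We solve the problem for almost surely stable systems with centered nondegenerate Gaussian noise, distinct modes, and irreducible aperiodic Markov switching. With $\Phi_j$ the $j$-step state transition matrix, Theorem 3 states that
$$\limsup_{k\to\infty}\beta(k)^{1/k}=\max\{\rho_0,\rho_1,\eta\},\qquad \eta=\lim_{k\to\infty}\Big(\mathbb E\min_{0\le j\le k}\|\Phi_j\|^2\Big)^{1/k}.$$
Here $\rho_0$ is the second eigenvalue modulus of the switching chain, and $\rho_1$ is the spectral radius of a specified part of the mean dynamics. The running minimum appears because information that has sunk below the noise is not restored by later amplification. Theorem 1 computes $\eta$ from pairs of irreducible subsystems, and the answer depends on which one drives the other.

Several tools are borrowed. Quasi-compactness comes from [13], connecting paths for irreducible matrix products from [15], Taylor estimates in Zolotarev's metrics from the contraction method [16], and the independence of Gaussian densities from the theory of mixtures [17]. Scalar running minima play a related role for branching processes in random environments [14].

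*Paper organization:* Section II states the problem. Section III computes $\eta$, and Section IV derives the mixing rate. Section V treats two examples and Section VI discusses what remains open.

*Notation:* $[C]=\{1,\dots,C\}$. The Euclidean norm is $|\cdot|$, the operator norm is $\|\cdot\|$, and $\operatorname{spr}$ is the spectral radius. The positive constants $c,K$ may change from line to line, but never depend on the horizon $k$.

## II. GENERAL FRAMEWORK

We consider the system
$$z_t=\Theta_{q_t}x_t+\Sigma_{q_t}^{1/2}e_t,\qquad x_t=(z_{t-1},\dots,z_{t-p})\in\mathbb R^d, \tag{2}$$
where $z_t\in\mathbb R^m$ is observed, $d=mp$, and the mode $q_t\in[C]$ is hidden. Taking $z_t=(y_t,u_t)$ gives the switched ARX systems of [1] with a white or autoregressive Gaussian input $u_t$.

In companion form, (2) reads $x_{t+1}=A_{q_t}x_t+w_t$ with $w_t=(\Sigma_{q_t}^{1/2}e_t,0,\dots,0)$. Set
$$\Phi_{j,k}=A_{q_{k-1}}\cdots A_{q_j},\qquad \Phi_k=\Phi_{0,k},\qquad \kappa(s)=\lim_k\big(\max_i\mathbb E_i\|\Phi_k\|^s\big)^{1/k},$$
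where $\Phi_{k,k}=I$ and $\mathbb E_i$ is the expectation given $q_{-1}=i$. The following assumptions hold throughout.

- **(A1)** $(q_t)$ is a stationary, irreducible and aperiodic Markov chain with transition matrix $P$. The $e_t$ are independent standard Gaussian vectors, independent of $(q_t)$. Each $\Sigma_j$ is positive definite.
- **(A2)** The pairs $(\Theta_j,\Sigma_j)$ are distinct.
- **(A3)** $\kappa(s)<1$ for some $s>0$, and hence for all smaller $s$.

The limit $\kappa(s)$ exists by submultiplicativity. Assumption (A3) is equivalent to almost sure exponential stability. We study the stationary solution $x_t=\sum_{j\le t}\Phi_{j,t}w_{j-1}$, which has a finite moment of some positive order.

Given the modes and $x_0$, the vector $x_k$ is Gaussian with mean $\Phi_kx_0$. For $k\ge p$ its covariance is at least $cI$, since the last $p$ noise terms enter through one of finitely many invertible maps.

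The process $W_t=(q_{t-1},x_t)$ is a Markov chain. We write $\pi$ for its stationary law and $Tf(i,x)=\mathbb E[f(W_1)\mid W_0=(i,x)]$ for its transition operator.

**Definition 1 (β-mixing).** With $\mathcal G=\sigma(x_t:t\le0)$,
$$\beta(k)=\mathbb E\sup_{E\in\sigma(x_t:\,t\ge k)}|\mathbb P(E\mid\mathcal G)-\mathbb P(E)|.$$

Using regressor–output pairs instead of $x_t$ only shifts the lag by a bounded amount. For every bounded function $H$ of $(x_t)_{t\ge k}$,
$$\mathbb E\big|\mathbb E[H\mid\mathcal G]-\mathbb EH\big|\le2\|H\|_\infty\,\beta(k). \tag{3}$$

**Problem 1.** Express $\rho=\limsup_k\beta(k)^{1/k}$ in terms of the parameters of the system.

## III. THE BOTTLENECK EXPONENT

This section studies $Y_k=\min_{0\le j\le k}\|\Phi_j\|$ and the *bottleneck exponent*
$$\eta=\limsup_k(\mathbb EY_k^2)^{1/k}.$$
Section III-A decomposes the system. Sections III-B and III-C then give matching bounds on $\eta$.

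### A. Preliminaries

A *path* of length $n\ge0$ is a sequence $\gamma=(i_0,\dots,i_n)$ of modes whose transitions all have positive probability. It acts on $(\mathbb R^d)^C$ by the operator $A_\gamma$ that sends copy $i_0$ to copy $i_n$ through $A_{i_n}\cdots A_{i_1}$ and vanishes on the other copies. These operators span a finite-dimensional unital algebra $\mathcal A$.

The submodules of $(\mathbb R^d)^C$ are the families of subspaces $U=(U_i)$ with $A_jU_i\subset U_j$ whenever $P_{ij}>0$. A *section* is a quotient $S=U/U'$ of nested submodules, with the quotient Euclidean norm. Its *factors* are the irreducible sections in a composition series, that is, the diagonal blocks of a finest block triangular form. By the Jordan–Hölder theorem, they are unique up to isomorphism.

A superscript $S$ denotes the map induced on $S$, and $\kappa_S$ is defined like $\kappa$ with $\Phi_k^S$. By Hölder's inequality, $\kappa_S$ is convex. It extends continuously to $0$, with $\kappa_S(0)\le1$. Moreover,
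$$\kappa_S(s)=\max\{\kappa_B(s):B\text{ is a factor of }S\}. \tag{4}$$
Indeed, a block triangular product of length $k$ expands into polynomially many terms, each made of a bounded number of runs of diagonal blocks (see also [18, Prop. 2.5]).

**Definition 2 (Driving).** A section $S$ is *anchored* at $B$ if $B$ is its only minimal nonzero submodule and is not isomorphic to a factor of $S/B$. Every factor $D$ of such a section is said to *drive* $B$, written $D\to B$.

Each factor drives itself. In a cascade of two nonisomorphic irreducible blocks that cannot be decoupled, the upstream block drives the downstream one, and not conversely. Define
$$\eta^*=\max_{D\to B}\ \min_{0\le s'\le s\le2}\ \max\{\kappa_D(s),\kappa_B(s')\}. \tag{5}$$
By (A3) and (4), $\eta^*<1$.

### B. Lower Bound

In an anchored section, every vector can be made to grow like the anchor. For irreducible $S$, this is the connecting argument of [15].

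**Lemma 1.** Let $S$ be anchored at $B$. There are a finite set $\Gamma$ of paths and $c>0$ such that, for every $v\in S$ and every path $\gamma$, some $\gamma_0\in\Gamma$ satisfies
$$|A_\gamma A_{\gamma_0}v|\ge c\,\|A_\gamma^B\|\,|v|.$$

*Proof:* Consider the two-sided ideal $\mathcal J=\{X\in\mathcal A:XS\subset B\}$. The module $\mathcal A/\mathcal J$ embeds in a finite sum of copies of $S/B$, so $B$ is not one of its factors. If $\mathcal JB=0$, then $B$ would be a quotient of $\mathcal A/\mathcal J$. Hence $\mathcal JB\ne0$.

The submodule $\{v\in S:\mathcal Jv=0\}$ therefore does not contain $B$, so it is zero. For $v\ne0$, the set $\mathcal Jv$ is then a nonzero submodule of $B$, and thus equals $B$.

Let $(X_n)$ be a basis of $\mathcal J$. By compactness, $\max_n|FX_nv|\ge c\|F\||v|$ for all $v\in S$ and all linear maps $F$ on $B$. Take $F=A_\gamma^B$ and write each $X_n$ as a fixed combination of path operators. ∎

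**Lemma 2.** $\liminf_k(\mathbb EY_k^2)^{1/k}\ge\eta^*$.

*Proof:* Assume $\eta^*>0$ and fix $0<\tau<\eta^*$. Let $D\to B$ attain (5), through a section $S$. Apply Lemma 1 to $S$, and to $D$ anchored at itself, with common $\Gamma$ and $c$. Choose $K_0\ge1/c$ such that the product of the transition probabilities of each path in $\Gamma$ is at least $|\Gamma|/K_0$.

For $F\in\{D,B\}$, call $(n,h,g)$, with $n\ge1$, an *$F$-move* if
$$\mathbb P\big(\|\Phi_n^F\|\ge K_0e^h\big)\ge K_0\tau^ne^g. \tag{6}$$

*Existence of moves.* If $\kappa_F(s)>\tau$, then some $F$-move has $g+sh>0$. Otherwise $\mathbb P(\|\Phi_n^F\|\ge y)\le K\tau^ny^{-s}$ for all $n$ and $y>0$. Recall that $\|\Phi_n^F\|\le K^n$. For $s>0$, integration gives $\mathbb E\|\Phi_n^F\|^s=O(n\tau^n)$, a contradiction. For $s=0$, we get $\kappa_F(s')\le\tau K^{s'}$ for all $s'>0$, again a contradiction.

Attach to a $D$-move the function $g+sh$, and to a $B$-move the function $g+s'h$. At each point of the triangle $0\le s'\le s\le2$, one of these affine functions is positive. By compactness and the minimax theorem, a finite convex combination of them is positive on the whole triangle. Its weights can be taken rational.

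Clearing denominators gives a list of $D$-moves and a list of $B$-moves, one of which may be empty. Let $h_D,h_B$ be the sums of $h$ over each list, and $\bar g,\bar n$ the sums of $g,n$ over both. Positivity at the three vertices means that
$$\bar g+2\min\{0,h_D,h_D+h_B\}>0. \tag{7}$$

*Executing a move.* Suppose we track a nonzero vector $v$ in the copy of the current mode, with $v\in D$ for a $D$-move and $v\in S$ for a $B$-move. For each path $\gamma$ in the event (6), Lemma 1 gives $\gamma_0$ with $|A_\gamma A_{\gamma_0}v|\ge e^h|v|$. This product is nonzero, so the chain can follow $\gamma_0$ and then $\gamma$. A single $\gamma_0$ serves at least a fraction $1/|\Gamma|$ of the probability in (6). Hence, with conditional probability at least $\tau^ne^g$, the tracked norm is multiplied by at least $e^h$. This takes between $n$ and $n+K$ steps.

*Concatenation.* Write $D=U/U'$ with submodules $U'\subset U$ of $S$. Start in a mode $i$ with $D_i\ne0$, from a unit vector of $U_i$ orthogonal to $U_i'$. Execute the list of $D$-moves $r$ times, tracking the image of the vector in $D$. Then execute the list of $B$-moves $r$ times, tracking the vector in $S$.

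This succeeds with probability at least $c\,\tau^{r\bar n}e^{r\bar g}$ and lasts at least $r\bar n$ steps. At the end of each move, $\|\Phi_j\|$ is at least the tracked norm. Inside a move ending at time $j'$, we have $\|\Phi_j\|\ge c\|\Phi_{j'}\|$, because $j'-j$ is bounded. On success, therefore,
$$Y_{r\bar n}\ge c\,e^{r\min\{0,h_D,h_D+h_B\}}.$$
By (7), $\mathbb EY_{r\bar n}^2\ge c\,\tau^{r\bar n}$ with $c$ independent of $r$. The claim follows since $Y_k$ is nonincreasing. ∎

### C. Upper Bound

The converse uses a Lyapunov function with a different exponent on each layer of a suitable triangular form.

Given submodules $0=U^0\subset\dots\subset U^L=(\mathbb R^d)^C$ and a state $(i,x)$, let $x^l$ be the component of $x$ in the orthogonal complement of $U_i^{l-1}$ in $U_i^l$. Write $x^{\ge l}=(x^l,\dots,x^L)$ and $x^{>l}=x^{\ge l+1}$. Let $\Phi_k^l$ be the map induced on the layer $U^l/U^{l-1}$. Given the modes,
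$$x_k^l=\Phi_k^lx_0^l+(\text{a linear function of }x_0^{>l}\text{ and of the noise}). \tag{8}$$

**Lemma 3.** For every $\tau\in(\eta^*,1)$, there are such submodules and exponents $0<s_1<\dots<s_L\le2$ with
$$\kappa_{U^l/U^{l-1}}(s_l)<\tau\quad\text{for all }l. \tag{9}$$
The function $V(i,x)=1+\sum_l|x^l|^{s_l}$ satisfies $TV\le KV$. For some $N\ge p$ and $R\ge1$, it also satisfies
$$T^NV(i,x)\le\tau^NV(i,x)\quad\text{whenever }|x|\ge R. \tag{10}$$
Inequality (10) remains true without the noise.

*Proof:* Fix $\tau_0\in(\eta^*,\tau)$. For each factor $B$, the set $I_B=\{s\in(0,2]:\kappa_B(s)\le\tau_0\}$ is an interval, which is nonempty because $B\to B$. Let $s$ be the smallest of the numbers $\max I_B$.

Among the submodules having a factor $D$ with $\max I_D=s$, let $U$ have minimal dimension. Then $U$ is not a sum of two proper submodules, so it has a unique maximal proper submodule. The quotient by that submodule must be such a factor $D$. In particular, $D$ is a factor of every nonzero quotient of $U$.

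Let $B$ be any factor of $U$. Among the quotients of $U$ having a factor isomorphic to $B$, let $S$ have minimal dimension. If $S$ had two minimal nonzero submodules, it would embed in the product of two proper quotients, neither having $B$ as a factor. So $S$ has exactly one. The quotient by it has no factor isomorphic to $B$, so $S$ is anchored at $B$. Thus $D\to B$.

By (5), $I_B$ contains a point not exceeding $\max I_D=s$. Since $s\le\max I_B$, it contains $s$. Hence $\kappa_U(s)\le\tau_0$ by (4).

Take $U$ as the first layer and repeat in the quotient by $U$. The exponents obtained are nondecreasing. Merging layers with equal exponents gives (9).

By (8), starting from $(i,x)$,
$$\mathbb E|x_N^l|^{s_l}\le2\,\mathbb E_i\|\Phi_N^l\|^{s_l}\,|x^l|^{s_l}+K_N\big(1+|x^{>l}|^{s_l}\big),$$
with or without noise. The case $N=1$ gives $TV\le KV$. For large $N$, the coefficient of $|x^l|^{s_l}$ is at most $\tau^N/2$. The last term is $o(V)$ as $|x|\to\infty$, because the exponents increase strictly. This proves (10). ∎

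**Theorem 1 (Bottleneck formula).** Under (A1) and (A3),
$$\eta=\lim_k(\mathbb EY_k^2)^{1/k}=\max_{D\to B}\ \min_{0\le s'\le s\le2}\ \max\{\kappa_D(s),\kappa_B(s')\}.$$

*Proof:* By Lemma 2, it suffices to show that $\eta\le\tau$ for each $\tau\in(\eta^*,1)$. Iterating the noiseless version of (10) gives, for $|x|\ge R$,
$$\mathbb P_i\big(|\Phi_jx|\ge R\text{ for all }j\le k\big)\le K\tau^kV(i,x)\le K\tau^k|x|^2.$$
Let $\theta$ be an independent uniform unit vector. For every nonzero matrix $F$, $\mathbb P(|F\theta|<\epsilon\|F\|)\le K\epsilon$. So, given the modes, with probability at least $1/2$ we have $|\Phi_j\theta|\ge c\|\Phi_j\|/k$ for all $j\le k$.

Taking $x=Rk\theta/(cy)$ gives $\mathbb P(Y_k\ge y)\le Kk^2\tau^ky^{-2}$ for $0<y\le1$. Since $Y_k\le1$, integration over $y\in[\tau^{k/2},1]$ yields $\mathbb EY_k^2\le Kk^3\tau^k$. ∎

## IV. MIXING RATE

Section IV-A locates the eigenvalues of $T$ of modulus greater than $\eta$. Section IV-B deals with the hidden modes, and Section IV-C solves Problem 1.

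### A. Spectrum of the Transition Operator

Let $\mathcal B_V$ be the space of measurable complex functions with $\|f\|_V=\sup|f|/V<\infty$.

**Theorem 2 (Theorem 2 in [13]).** Let $T$ be a Markov operator and $V\ge1$, with $TV\le KV$ and $T^NV\le\tau^NV+K$ for some $N$ and $\tau\in(0,1)$. Suppose that a power of $T$ is compact from the bounded measurable functions to $\mathcal B_V$. Then $T$ is power-bounded on $\mathcal B_V$, and its essential spectral radius is at most $\tau$.

Fix $\tau\in(\eta,1)$ and the objects of Lemma 3. The kernel $T^p$ is a finite mixture of nondegenerate Gaussian kernels. It thus maps functions bounded by $1$ to a bounded, uniformly Lipschitz family. Since $V\to\infty$, Ascoli's theorem gives the required compactness, and Theorem 2 applies. Every spectral value $\lambda$ with $|\lambda|>\tau$ is therefore an isolated eigenvalue of finite algebraic multiplicity. The drift inequality also gives $\pi(V)<\infty$.

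Let $\mathcal P\subset\mathcal B_V$ be the space of affine functions
$$f(i,x)=v_i+\sum_{l:\,s_l>1}g_{i,l}\cdot x^l.$$
It is finite-dimensional, and invariant under $T$ by (8).

**Lemma 4.** Let $\ell$ be a continuous linear form on $\mathcal B_V$ with $\ell T=\lambda\ell$ and $|\lambda|>\tau$. Then $\ell$ is a complex measure with a density in $x$, and $\int V\,d|\ell|<\infty$. If $\ell$ vanishes on $\mathcal P$, then $\ell=0$.

*Proof:* Let $|f_r|\le V$ and $f_r\to0$ almost everywhere. For fixed $n\ge1$, dominated convergence shows that $T^{Nn}f_r\to0$ uniformly on bounded sets. Also, $|T^{Nn}f_r|\le\tau^{Nn}V+K$. Hence
$$\limsup_r|\ell(f_r)|=|\lambda|^{-Nn}\limsup_r|\ell(T^{Nn}f_r)|\le\|\ell\|\,(\tau/|\lambda|)^{Nn}.$$
Letting $n\to\infty$ gives $\ell(f_r)\to0$. So $E\mapsto\ell(V1_E)$ is a countably additive, absolutely continuous measure. This is the first claim.

Suppose now that $\ell$ vanishes on $\mathcal P$. We repeatedly use that $\ell(T^kf)=O(\tau^k)$ implies $\ell(f)=0$. We prove by downward induction on $l$:

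$(H_l)$ $\ \ell$ vanishes on all functions in $\mathcal B_V$ that depend only on $(i,x^{\ge l})$.

The statement $(H_{L+1})$ holds by assumption. Assume $(H_{l+1})$.

*Step 1.* Suppose that $s_l>1$. We show by downward induction on $l'>l$ that
$$\ell\big(x^l\cdot h(i,x^{\ge l'})\big)=0\quad\text{for all bounded }h. \tag{11}$$
For $l'=L+1$, the function lies in $\mathcal P$. For the induction step, we may take $h$ bounded and Lipschitz, because $\ell$ is a measure.

By (8), applying $T^k$ to the function in (11) gives two terms. One is a function of $(i,x^{>l})$ of linear growth, which $\ell$ annihilates by $(H_{l+1})$. The other is $x^l\cdot h_k(i,x^{\ge l'})$, where
$$h_k=\mathbb E_i\big[(\Phi_k^l)^\top h(q_{k-1},x_k^{\ge l'})\big].$$
By (11) for $l'+1$, we may subtract from $h_k$ its value at $x^{l'}=0$. Put $\alpha=s_{l'}(1-1/s_l)\in(0,1]$. What remains is bounded by
$$K\,|x^l|\,|x^{l'}|^\alpha\ \mathbb E_i\big[\|\Phi_k^l\|\,\|\Phi_k^{l'}\|^\alpha\big]\le K\,V(i,x)\,\tau^k,$$
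by Young's inequality, Hölder's inequality and (9). This proves (11).

*Step 2.* Let $f(i,x^{\ge l})$ be smooth and compactly supported in $x^{\ge l}$. Expand $T^kf$ in $x^l$ at $0$, to order zero if $s_l\le1$ and to order one otherwise. The term of order zero is annihilated by $(H_{l+1})$, and the term of order one by (11) with $l'=l+1$. By (8) and (9), the remainder is at most
$$K\,\mathbb E_i\|\Phi_k^l\|^{s_l}|x^l|^{s_l}\le K\tau^kV.$$
So $\ell(f)=0$, which gives $(H_l)$. Finally, $(H_1)$ says that $\ell=0$. ∎

### B. Hidden Modes

A lower bound on $\beta$ must only use observed quantities. For a function $f$ of the state, let
$$\widehat f=\sum_j\mathbb P(q_{-1}=j\mid\mathcal G)\,f(j,x_0).$$
This equals $\mathbb E[f(W_0)\mid\mathcal G]$ when $f$ is integrable. Let $\varphi_j(z\mid x)$ be the Gaussian density with mean $\Theta_jx$ and covariance $\Sigma_j$. By (A2), these $C$ densities are distinct for almost every $x$.

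**Lemma 5.** Let each $f(j,\cdot)$ be continuous and of polynomial growth. Suppose that on every line it either vanishes identically or stays away from zero at infinity. If $\widehat f=0$ almost surely, then $f=0$.

*Proof:* Let $p_j=\mathbb P(q_{-1}=j\mid x_t,\,t\le-1)$. These numbers are positive, because Gaussian densities and a power of $P$ are positive.

Write $x_0=(z_{-1},x')$, where $x'$ is determined by $x_{-1}$. By Bayes' formula and continuity, almost surely
$$\sum_jp_j\,\varphi_j(z\mid x_{-1})\,f\big(j,(z,x')\big)=0\quad\text{for all }z.$$
Through any point $z$, take a line in a generic direction. On this line, the functions $\log\varphi_j$ are polynomials with nonconstant pairwise differences. If some terms were not identically zero on the line, the one among them with the dominant density could not be canceled at infinity.

Thus $f(j,(z,x'))=0$ for all $j$ and $z$. As $x'$ has full support, $f=0$. ∎

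**Lemma 6.** $\rho\ge\eta$.

*Proof:* Define
$$Q_k=\frac{\|\Phi_k\|}{\max_{0\le j\le k}\|\Phi_{j,k}\|},\qquad b_k=\max_i\mathbb E_iQ_k^2,\qquad d_k=\max_i\mathbb E_iY_k^2.$$

*Step 1: $\limsup b_k^{1/k}\ge\eta$.* Let $j$ attain the maximum in $Q_k$, and fix $n_0\ge1$. If $k-j<n_0$, then $Y_k\le\|\Phi_k\|\le K^{n_0}Q_k$. Otherwise $Y_k\le Y_j$, and the analogue of $Q$ on the interval $[j,k]$ equals $1$. The Markov property gives
$$d_k\le K^{2n_0}b_k+\sum_{n=n_0}^kd_{k-n}b_n.$$
If $\tau>\limsup b_k^{1/k}$, choose $n_0$ with $\sum_{n\ge n_0}\tau^{-n}b_n\le1/2$. The partial sums of $\sum_k\tau^{-k}d_k$ are then at most $2K^{2n_0}\sum_k\tau^{-k}b_k<\infty$. Hence $\eta\le\tau$.

*Step 2: a compact family of functions.* For a standard normal $\xi$, Frullani's integral gives
$$\psi(y):=\mathbb E\log|y+\xi|-\mathbb E\log|\xi|=\int_0^\infty(1-\cos uy)\,e^{-u^2/2}\,\frac{du}u.$$
Set $\Psi(r,y)=\psi(ry)/r^2$ for $r>0$, and $\Psi(0,y)=y^2/2$. This function is continuous and satisfies $0\le\Psi\le y^2/2$. For each $r$, it is positive for $y\ne0$ and tends to infinity with $|y|$.

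Fix $r_0$, and consider the functions
$$f(i,x)=v_i+\int\Psi(r,\theta\cdot x)\,\nu_i(dr,d\theta), \tag{12}$$
where $v_i\in\mathbb R$ and $\nu_i$ is a finite positive measure on $[0,r_0]\times\{|\theta|=1\}$. On any line, $f(i,\cdot)$ is constant or, by Fatou's lemma, tends to infinity. So Lemma 5 applies. Moreover, $f=0$ forces $v=0$ and $\nu=0$.

The parameters with $\sum_i(|v_i|+\|\nu_i\|)=1$ form a weakly compact set. On it, $\mathbb E[|\widehat f|/(1+|x_0|^2)]$ is continuous and positive. By homogeneity, every function (12) satisfies
$$\mathbb E|\widehat f|\ge c\sum_i\|\nu_i\|. \tag{13}$$

*Step 3: a logarithmic test function.* Let $H(x)=\log|\omega\cdot x|$ for a unit vector $\omega$. The variable $\omega\cdot x_k$ has a bounded density and a moment of positive order, so $H(x_k)$ has exponential tails. Put $f_k=T^kH-\pi(H)$. Clipping $H$ at $\pm k^2$ in (3) gives
$$\mathbb E|\widehat{f_k}|\le2k^2\beta(k)+Ke^{-ck^2}. \tag{14}$$

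Let $k\ge p$, and let $\sigma^2$ be the variance of $\omega\cdot x_k$ given the modes and $x_0$. Then $\sigma\ge c$ and $\sigma^2\le Kk\max_j\|\Phi_{j,k}\|^2$. Since the conditional covariance of $x_p$ is at least $cI$, we also have $\sigma\ge c|\Phi_{p,k}^\top\omega|\ge c|\Phi_k^\top\omega|$.

Thus $\zeta=\Phi_k^\top\omega/\sigma$ is bounded by a constant $r_0$, and
$$T^kH(i,x)=\mathbb E_i\log\sigma+\mathbb E\log|\xi|+\mathbb E_i\,\psi(\zeta\cdot x).$$
So $f_k$ has the form (12), with $\|\nu_i\|=\mathbb E_i|\zeta|^2$. When $\omega$ runs over an orthonormal basis, the values of $|\zeta|^2$ sum to at least $cQ_k^2/k$. Combining (13) and (14) gives
$$b_k\le Kk\big(k^2\beta(k)+e^{-ck^2}\big).$$
Together with Step 1, this proves the lemma. ∎

### C. Exact Rate

Let $\rho_0$ be the largest modulus of an eigenvalue of $P$ other than $1$. For a section $S$, the *mean operator* $M_S$ acts on families $g=(g_i)$ of linear forms on the spaces $S_i$ by
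$$(M_Sg)_i=\sum_jP_{ij}\,g_j\circ A_j.$$
Since $(M_S^kg)_i=\mathbb E_i[g_{q_{k-1}}\circ\Phi_k^S]$, we have $\operatorname{spr}M_S\le\kappa_S(1)$. By triangularity, the spectrum of $M_S$ is the union of the spectra of the $M_B$ over the factors $B$ of $S$.

**Definition 3 (Damped factor).** A factor $B$ is *damped* if $\kappa_B(s)<\kappa_B(1)$ for some $s>1$. We set
$$\rho_1=\max\{\operatorname{spr}M_B:B\text{ is damped}\}.$$

Empty maxima are zero. By convexity, the function $\kappa_B$ of a damped factor decreases strictly on $[0,1]$. In particular, $\rho_1<1$.

**Theorem 3 (Exact mixing rate).** Under (A1)–(A3), the observed process of (2) satisfies
$$\limsup_{k\to\infty}\beta(k)^{1/k}=\max\{\rho_0,\rho_1,\eta\}<1,$$
with $\eta$ given by Theorem 1.

*Proof:* For any $\tau\in(\eta,1)$, consider the space $\mathcal P$ of Section IV-A. The eigenvalues of $T$ on $\mathcal P$ are those of $P$ and those of the $M_B$, for the factors $B$ of the layers with $s_l>1$.

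*Upper bound.* Take $\max\{\rho_0,\rho_1,\eta\}<\tau<1$. If one of these factors had $\operatorname{spr}M_B>\tau$, then $\kappa_B(1)>\tau>\kappa_B(s_l)$. So $B$ would be damped, contradicting $\rho_1<\tau$. The only eigenvalue on $\mathcal P$ of modulus greater than $\tau$ is therefore the simple eigenvalue $1$.

By Lemma 4, $1$ is also the only spectral value on $\mathcal B_V$ of modulus greater than $\tau$, and its left eigenspace is spanned by $\pi$. It has no Jordan block, because $T$ is power-bounded. Hence, for every $\tau'>\tau$,
$$\|T^kf-\pi(f)\|_V\le K\tau'^k\|f\|_V.$$
The observations are functions of the Markov chain $W$, so
$$\beta(k)\le\mathbb E\|T^k(W_0,\cdot)-\pi\|_{\rm TV}\le K\pi(V)\,\tau'^k.$$

*Lower bound.* By Lemma 6, it remains to treat the case $\max\{\rho_0,\rho_1\}>\eta$. Take $\tau$ strictly between these two numbers.

A damped factor with $\operatorname{spr}M_B>\tau$ has $\kappa_B>\tau$ on $[0,1]$, so it lies in a layer with $s_l>1$. Hence $T$ has an eigenfunction $f\in\mathcal P$ whose eigenvalue satisfies $|\lambda|=\max\{\rho_0,\rho_1\}$.

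By Lemma 5, there is a bounded $\mathcal G$-measurable $G$ with $\mathbb E[Gf(W_0)]\ne0$. Define $\ell_0(h)=\mathbb E[Gh(W_0)]$ on $\mathcal B_V$, and let $\Pi$ be the spectral projector of $\lambda$. Then $\ell_0\Pi\ne0$. Let $n$ be the largest integer for which $\ell=\ell_0\Pi(T-\lambda)^n$ is nonzero. We have $\ell T=\lambda\ell$, so $\ell$ has a density $\ell(i,x)$ by Lemma 4.

For a bounded function $H(x,z)$, put $h(W_0)=\mathbb E[H(x_0,z_0)\mid W_0]$. Then
$$\ell(h)=\iint H(x,z)\sum_j\Big(\sum_i\ell(i,x)P_{ij}\Big)\varphi_j(z\mid x)\,dz\,dx.$$
Distinct Gaussian densities are linearly independent [17]. If this integral vanished for all $H$, all the inner sums would vanish almost everywhere. This would give $\ell T=0$, which is false. Choose $H$ with $\ell(h)\ne0$.

The function $u\mapsto\ell_0((u-T)^{-1}h)$ is meromorphic on $|u|>\tau$. It has a pole at $\lambda$, since its Laurent coefficient of order $-n-1$ is $\ell(h)$. For $|u|>1$, it equals
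$$\frac{\ell_0(1)\pi(h)}{u-1}+\sum_{k\ge0}u^{-k-1}\Big(\mathbb E[G\,H(x_k,z_k)]-\mathbb EG\ \mathbb EH(x_k,z_k)\Big).$$
By (3), the coefficients are $O(\beta(k))$. If $\rho<|\lambda|$, this expression would continue the function analytically to a neighborhood of $\lambda$, a contradiction. ∎

In the following case, no decomposition is needed. Let $M^{(r)}$ be the matrix with blocks $P_{ij}(A_j^\top)^{\otimes r}$. Its $k$th power has blocks $\mathbb E_i[(\Phi_k^\top)^{\otimes r};\,q_{k-1}=j]$. Hence $\kappa(r)=\operatorname{spr}M^{(r)}$ for even $r$, as is classical for $r=2$ [19].

**Corollary 1.** Under (A1)–(A3), if $\operatorname{spr}M^{(4)}\le\operatorname{spr}M^{(2)}$, then
$$\rho=\max\{\rho_0,\ \operatorname{spr}M^{(1)},\ \operatorname{spr}M^{(2)}\}.$$

*Proof:* Taking $s=s'=2$ in (5) gives $\eta\le\kappa(2)$. A factor with $\kappa_B(2)=\kappa(2)$ has $\kappa_B(4)\le\kappa_B(2)$, so $\kappa_B$ is nonincreasing on $[0,2]$. Hence $\eta=\kappa(2)$. Finally, any factor with $\operatorname{spr}M_B>\kappa(2)$ has $\kappa_B(1)>\kappa_B(2)$ and is damped. ∎

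**Corollary 2 (Block length).** Assume (A1)–(A3) and $\rho>0$. Fix $\delta\in(0,1)$ and $\alpha>0$, and let $a=\lceil\alpha\log\mu\rceil$. If $\alpha>1/\log(1/\rho)$, then (1) holds for all large $\mu$. If $\alpha<1/\log(1/\rho)$, then (1) fails for infinitely many $\mu$.

*Proof:* The first claim follows from $\beta(a)\le\rho^{a+o(a)}$. For the second, take $\mu=\lfloor e^{a/\alpha}\rfloor$ along a sequence of integers $a$ with $\beta(a)^{1/a}\to\rho$. ∎

## V. NUMERICAL EXAMPLES

### A. The Direction of a Cascade

Take $m=2$, $p=1$, identity noise covariance, and two modes drawn independently and uniformly, with
$$A_1=\begin{bmatrix}0&1\\0&1/2\end{bmatrix},\qquad A_2=\begin{bmatrix}2^b&1\\0&1/2\end{bmatrix},\qquad b\ge1.$$
This is a switched plant fed by a first-order filter. The filter factor has $\kappa_B(s)=2^{-s}$, the plant factor has $\kappa_B(s)=2^{bs-1}$, and a third factor has $\kappa_B=0$. Only the filter is damped, so $\rho_0=0$ and $\rho_1=1/2$. The filter drives the plant, and not conversely. Theorems 1 and 3 give
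$$\rho=1/2\quad\text{for every }b.$$

Now transpose both matrices, so that the plant drives the filter. The minimum in (5) is attained at $s=s'=1/(b+1)$, and
$$\rho=2^{-1/(b+1)},$$
which tends to $1$ as $b\to\infty$.

Reversing the order of the modes shows that $\|\Phi_k\|$ has the same law in both systems, for every $k$. The two systems thus have the same Lyapunov exponent, moment exponents $\kappa(s)$ and joint spectral radius. These quantities do not determine the mixing rate.

### B. The Three-Mode Benchmark

The first experiment of [1] uses white Gaussian input and noise, with three modes drawn uniformly at each step. With the sign convention of [3], the coefficients of $(y_{t-1},y_{t-2})$ are
$$(-0.4,\,0.25),\qquad(1.55,\,-0.58),\qquad(1,\,-0.24).$$
The input lags only add factors with $\kappa_B=0$. We have $\rho_0=0$ and $\operatorname{spr}M^{(1)}=\sqrt{0.19}\approx0.436$. The noiseless second and fourth moments of $(y_t,y_{t-1})$ evolve by the following matrices, shown rounded:
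$$\begin{bmatrix}1.1875&-0.8260&0.1522\\0.7167&-0.1900&0\\1&0&0\end{bmatrix},\qquad
\begin{bmatrix}2.2659&-3.2211&1.7516&-0.4300&0.0401\\1.5533&-1.5935&0.5540&-0.0644&0\\1.1875&-0.8260&0.1522&0&0\\0.7167&-0.1900&0&0&0\\1&0&0&0&0\end{bmatrix}.$$
The first gives $\kappa(2)\approx0.7675$.

Call the second matrix $F$. Solving the last four equations of $Fv=0.765\,v$ with $v_1=1$ gives
$$v\approx(1,\,0.8308,\,0.8179,\,0.7305,\,1.3072),\qquad 0.765\,v-Fv\approx(0.004,0,0,0,0).$$
The Hankel matrix of $v$ is positive definite. So $v$ is the fourth-moment vector of a planar random vector that is not confined to a line through the origin. The difference is also a fourth-moment vector, and $F$ preserves the convex cone of such vectors. Hence $\kappa(4)\le0.765<\kappa(2)$.

Corollary 1 yields $\rho\approx0.7675$, at every finite signal-to-noise ratio. The threshold in Corollary 2 is $a\approx3.78\log\mu$. The mean-square contraction rate $\sqrt{\kappa(2)}\approx0.876$ would require blocks twice as long.

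## VI. CONCLUSIONS

The geometric rate of β-mixing was determined for stable Gaussian switched autoregressions with distinct modes and hidden Markov switching, without structural conditions on the mode matrices. The upper bound in Theorem 3 also holds for the joint chain $W$. Hiding the modes therefore does not improve the rate.

The result concerns the exponent, in the sense of an upper limit. It does not provide the prefactor needed to check (1) at a given sample size. The lower bounds use centered Gaussian noise, and we do not know whether the same formula holds for every noise density. Non-Markov switching is also not covered.
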